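# A Short Proof of the Deterministic Equivalent for Sparse Quantized Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Couillet and Mahoney described the resolvent of a Gram matrix of mixture data after a nonlinear function is applied to each entry. Their proof builds on the limiting spectral law of such matrices and on two combinatorial operator-norm approximations. We give a proof that uses none of these, and no other theorem on random matrices. A leave-one-out identity shows that the resolvent of a kernel matrix with nearly orthogonal rows behaves like the resolvent of its integral operator at a shifted argument. For inner-product kernels this operator can be computed directly, and the bulk and the low-rank terms come out together. The argument covers discontinuous functions and non-Gaussian noise. It also shows that the original statement must be amended: skewed noise adds terms to the formula, and growth and non-lattice conditions cannot be dropped.

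## 1 Introduction

Thresholding or quantizing a Gram matrix makes it cheaper to store and to multiply. For spectral clustering, one wants to know how much class information survives. Liao, Couillet and Mahoney (2020), abbreviated LCM below, answered this for a two-class mixture whose dimension is comparable to the sample size. Their main result, Theorem 1, is a deterministic equivalent for the resolvent of the transformed matrix $\mathbf K$.

Their proof writes $\mathbf K$ as a noise matrix plus a rank-four matrix, up to an error that is small in operator norm. It draws on the resolvent analysis of Cheng and Singer (2013), the universality theorem of Do and Vu (2013), the moment method of Fan and Montanari (2019), and the signal expansion of Liao and Couillet (2019). Gaussian integration by parts and an interpolation complete it. The decomposition of Fan and Montanari (their Theorem 1.7) is stated for polynomial functions and symmetric noise. Later resolvent arguments give the global law of the null model in polynomial regimes (Lu and Yau, 2022; Dubova et al., 2023) and sharp deterministic equivalents for Gaussian data (Feldman et al., 2025). These works all expand the nonlinearity in orthogonal polynomials.

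We leave the random matrix intact and approximate its integral operator $T$, which is deterministic. The paper makes three contributions.

1. For a general kernel with nearly orthogonal rows, we show that $(\mathbf K-z)^{-1}$ behaves like $(T+1/m(z))^{-1}$ for a scalar $m(z)$ (Proposition 1). No spectral law and no bound on $\|\mathbf K\|$ is needed as input.
2. We compute $T$ by Fourier inversion (Proposition 2) and deduce the deterministic equivalent (Theorem 1). The data model, test vectors and almost sure convergence are those of LCM.
3. We show by three examples that the statement of LCM is false as printed (Section 4). One calls for skewness terms in the formula. The other two call for conditions on the nonlinearity, which Assumption 1 supplies.

Several ingredients are borrowed. The leave-one-out identities are standard (Bai and Silverstein, 2010). Comparing a kernel matrix with its integral operator goes back to Koltchinskii and Giné (2000). Misiakiewicz and Saeed (2024) express deterministic equivalents for kernel regression through this operator, and Young et al. (2027) treat data-dependent test vectors for Gram matrices. Lemma 1 is the tensor-power argument behind the bounds of Welch (1974). Lemma 2 adapts the smoothing method and the lattice dichotomy of Esseen (1945), and Lemma 3 uses the decomposition of Hoeffding (1948).

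## 2 System model and preliminaries

**Basic setup.** The data are $\mathbf x_i=v_i\boldsymbol\mu+\mathbf z_i\in\mathbb R^p$ for $i\le n$, with $p/n\to c\in(0,\infty)$ and $\|\boldsymbol\mu\|=O(1)$. The labels $\mathbf v\in\{\pm1\}^n$ are deterministic and arbitrary; random labels are handled by conditioning. The entries of $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_n]$ are independent copies of a fixed sub-exponential variable $\zeta$ with

$$\mathbb E\zeta=0,\qquad \mathbb E\zeta^2=1,\qquad \mathbb E\zeta^3=\kappa_3,\qquad \mathbb E\zeta^4=\kappa .$$

Let $\phi$ be its characteristic function. We call $\zeta$ *non-lattice* if $|\phi(s)|<1$ for all $s\ne0$. The matrix of interest is

$$\mathbf K=\big\{\delta_{i\ne j}\,f(\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p)/\sqrt p\big\}_{i,j=1}^n .$$

For $N\sim\mathcal N(0,1)$ and the orthonormal Hermite polynomials $h_l$, put $a_l=\mathbb E[f(N)h_l(N)]$ and $\nu=\operatorname{Var}f(N)$. A function is *moderate* if it is bounded by $C_\varepsilon e^{\varepsilon t^2}$ for every $\varepsilon>0$.

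**Assumption 1.** The function $f$ is Borel and moderate, $a_0=0$, and at least one of the following holds.

- (a) The law of $\zeta$ has a nonzero absolutely continuous part.
- (b) Outside a finite set, $f$ is $C^1$ with moderate derivative. If $f$ is discontinuous, then $\zeta$ is non-lattice.

Thus Gaussian noise requires no smoothness at all. Polynomials and the centered ReLU are allowed with any noise. The sparse, quantized and binary functions of LCM are allowed with any non-lattice noise. We call a function *admissible* if it satisfies Assumption 1 except possibly for $a_0=0$.

**Random matrix theory.** Let $\mathbf Q(z)=(\mathbf K-z\mathbf I_n)^{-1}$ for non-real $z$. As in LCM, $\mathbf Q\leftrightarrow\bar{\mathbf Q}$ means that

$$\tfrac1n\operatorname{tr}\mathbf A_n(\mathbf Q-\bar{\mathbf Q})\to0,\qquad \mathbf a_n^{\mathsf T}(\mathbf Q-\bar{\mathbf Q})\mathbf b_n\to0$$

almost surely, for all deterministic $\mathbf A_n,\mathbf a_n,\mathbf b_n$ of bounded norm. By conjugation we may take $\eta=\Im z>0$. Let $m=m(z)$ be the solution in the upper half-plane of

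$$-\frac1m=z+\frac{a_1^2m}{c+a_1m}+\frac{\nu-a_1^2}{c}\,m.\tag{1}$$

To see that this is well defined, set $\omega=-1/m$. Then (1) reads $\omega=z+\int(t-\omega)^{-1}\sigma(dt)$, where $c\sigma=a_1^2\delta_{a_1/c}+(\nu-a_1^2)\delta_0$. Brouwer's theorem gives a solution in $\{\Im\omega\ge\eta,\ |\omega-z|\le\nu/(c\eta)\}$. Imaginary parts show that every solution with $\Im\omega>0$ has $\int|t-\omega|^{-2}\sigma(dt)<1$. This gives uniqueness, by subtracting two solutions and using Cauchy–Schwarz. It also gives analyticity in $z$ and continuity in $\nu$, by the implicit function theorem. Since $\Im\omega\ge\eta$,

$$\|(S+1/m)^{-1}\|\le1/\eta\quad\text{for every self-adjoint }S.\tag{2}$$

**Notation and truncation.** Throughout, $D$ is an arbitrarily large constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$. We write $X=o(1)$ w.o.p. if $|X|\le\varepsilon$ w.o.p. for each $\varepsilon>0$. We write $X\prec\beta$, or $X=O_\prec(\beta)$, if $\|X\|_{L^r}\le n^{o(1)}\beta$ for every fixed $r$. All bounds are uniform in indices, so $\prec$ is preserved by a maximum over $n$ variables.

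Let $\xi=\mathbf x^{\mathsf T}\mathbf y/\sqrt p$ for two independent data points of any classes. We have $\|\mathbf x\|^2\le2p$ and $\|\mathbf x\|_\infty\le p^{1/4}$ w.o.p. Bernstein's inequality given $\mathbf x$ therefore yields, for some $\gamma>0$,

$$\mathbb P(|\xi|>t)\le Ce^{-\gamma t^2}+O(p^{-D}),\qquad 0\le t\le p^{1/4}.\tag{3}$$

Take $L=C_0\sqrt{\log p}$, with $C_0$ so large that $|\xi|$ and $|N|$ exceed $L-1$ with probability $O(p^{-4})$. Put $F=f\,1_{[-L,L]}$, so that $\sup|F|\le p^{o(1)}$. By Borel–Cantelli, replacing $f$ with $F$ almost surely changes $\mathbf K$ for only finitely many $n$. Under Assumption 1 we therefore use the kernel

$$k(\mathbf x,\mathbf y)=F(\mathbf x^{\mathsf T}\mathbf y/\sqrt p)/\sqrt p.\tag{4}$$

**Integral operator framework.** Call a random vector $\mathbf u\in\mathbb C^n$ *local* if each $u_i$ is a function of $\mathbf x_i$ alone. Square-integrable local vectors form a Hilbert space $\mathcal H$, which contains the deterministic vectors. We use the norm and the bilinear pairing

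$$\|\mathbf u\|_{\mathcal H}^2=\mathbb E\|\mathbf u\|^2,\qquad\langle\mathbf u,\mathbf w\rangle=\mathbb E\,\mathbf u^{\mathsf T}\mathbf w .$$

For a fixed point $\mathbf x$, the row $\mathbf k_{\mathbf x}=(k(\mathbf x,\mathbf x_j))_{j\le n}$ is local. The integral operator of $k$ is the self-adjoint operator on $\mathcal H$ given by

$$(T\mathbf u)_i=\langle\mathbf k_{\mathbf x},\mathbf u\rangle\big|_{\mathbf x=\mathbf x_i}.$$

Inside $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathcal H}$, the subscript $\mathbf x$ is always held fixed.

## 3 Main technical results

**Theorem 1 (Deterministic equivalent).** *Let Assumption 1 hold and put $\mathbf V=[\mathbf v,\mathbf 1_n]/\sqrt n$. For every non-real $z$,*

$$\mathbf Q(z)\leftrightarrow\bar{\mathbf Q}(z)=\big(m^{-1}\mathbf I_n+\mathbf V\mathbf H\mathbf V^{\mathsf T}\big)^{-1},\tag{5}$$

*where $\mathbf H$ is the symmetric $2\times2$ matrix with entries*

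$$H_{11}=\frac{a_1\|\boldsymbol\mu\|^2}{c+a_1m},\qquad H_{12}=-\frac{\kappa_3a_1a_2m}{\sqrt2\,c\,(c+a_1m)}\,\frac{\boldsymbol\mu^{\mathsf T}\mathbf 1_p}{\sqrt p},$$

$$H_{22}=-\frac{a_2^2(\kappa-1)m}{2c^2}+\kappa_3^2\left(\frac{a_3}{\sqrt6\,c}+\frac{a_1a_2^2m^2}{2c^2(c+a_1m)}\right).$$

*If $\kappa_3=0$, or if $a_1a_2=a_3=0$, this is the formula of LCM:*

$$\bar{\mathbf Q}=m\mathbf I_n-\mathbf V\begin{bmatrix}\Theta m^2&\Theta\Omega\tau m\\ \Theta\Omega\tau m&\Theta\Omega^2\tau^2-\Omega\end{bmatrix}\mathbf V^{\mathsf T},\tag{6}$$

$$\tau=\frac{\mathbf v^{\mathsf T}\mathbf 1_n}{n},\qquad\Omega=\frac{a_2^2(\kappa-1)m^3}{2c^2-a_2^2(\kappa-1)m^2},\qquad\Theta=\frac{a_1\|\boldsymbol\mu\|^2}{c+a_1m(1+\|\boldsymbol\mu\|^2)+a_1\|\boldsymbol\mu\|^2\Omega\tau^2}.$$

Appendix A.3 deduces the theorem from the next two propositions.

**From the matrix to the operator.** The first proposition contains all the random matrix analysis. It makes no use of inner products. Appendix A.1 proves it.

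**Proposition 1 (General kernels).** *Let $\mathbf x_1,\dots,\mathbf x_n$ be independent random points. Let $k$ be a real symmetric kernel with $\sup|k|\le n^{-1/2+o(1)}$, and let $K_{ij}=\delta_{i\ne j}k(\mathbf x_i,\mathbf x_j)$. Fix $z$ and $m$ with $\Im(-1/m)\ge\eta=\Im z>0$, and put $R=(T+1/m)^{-1}$. Suppose that, uniformly in $i$, two independent copies $\mathbf x,\mathbf x'$ of $\mathbf x_i$ satisfy:*

- *(H1) $\langle\mathbf k_{\mathbf x},\mathbf k_{\mathbf x'}\rangle\prec n^{-1/2}$;*
- *(H2) $\|\mathbf k_{\mathbf x}\|_{\mathcal H}^2\le\eta^2/2$ and $z+1/m+\langle\mathbf k_{\mathbf x},R\mathbf k_{\mathbf x}\rangle=o(1)$, both w.o.p.*

*Then $\mathbf a^{\mathsf T}\mathbf Q\mathbf b=\langle\mathbf a,R\mathbf b\rangle+o(1)$ w.o.p., uniformly over deterministic unit vectors $\mathbf a,\mathbf b$.*

**The operator of the mixture model.** Put $\psi(\mathbf z)=(\|\mathbf z\|^2-p)/\sqrt p$ and define the local vectors

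$$\bar{\mathbf v}=\mathbf v/\sqrt n,\qquad\bar{\mathbf 1}=\mathbf 1_n/\sqrt n,\qquad\mathbf g=\mathbf Z^{\mathsf T}\boldsymbol\mu/\sqrt n,\qquad\mathbf h=(\psi(\mathbf z_i))_{i\le n}/\sqrt n .$$

Let $\Pi\mathbf u=\frac1n\mathbf Z^{\mathsf T}\mathbb E[\mathbf Z\mathbf u]$ be the orthogonal projection of $\mathcal H$ onto $\{\mathbf Z^{\mathsf T}\boldsymbol\theta:\boldsymbol\theta\in\mathbb C^p\}$. Write $\mathbf u\otimes\mathbf w$ for the operator $\langle\mathbf w,\cdot\rangle\,\mathbf u$. Appendix A.2 proves the following.

**Proposition 2 (Projection plus finite rank).** *Under Assumption 1, the operator of the kernel (4) satisfies $\|T-T_0\|\to0$, where*

$$cT_0=a_1\Pi+a_1\big(\|\boldsymbol\mu\|^2\,\bar{\mathbf v}\otimes\bar{\mathbf v}+\bar{\mathbf v}\otimes\mathbf g+\mathbf g\otimes\bar{\mathbf v}\big)+\frac{a_2}{\sqrt2}\big(\bar{\mathbf 1}\otimes\mathbf h+\mathbf h\otimes\bar{\mathbf 1}\big)+\frac{\kappa_3^2a_3}{\sqrt6}\,\bar{\mathbf 1}\otimes\bar{\mathbf 1}.$$

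## 4 Comparison to the original statement

Let $\xi_p=\mathbf z_1^{\mathsf T}\mathbf z_2/\sqrt p$. Let $f_{d,p}=\sum_{l\le d}a_{l,p}P_{l,p}$ be the degree-$d$ expansion of $f$ in the orthonormal polynomials of the law of $\xi_p$. LCM assert (6) under the sole hypothesis

$$\lim_{d\to\infty}\limsup_{p\to\infty}\mathbb E(f-f_{d,p})^2(\xi_p)=0,\qquad\sum_{l\ge1}a_{l,p}^2\to\nu,\qquad a_{l,p}\to a_l\ \ (l\le2),\qquad a_0=0.\tag{7}$$

We read their theorem for non-real $z$, since only there does their condition $\Im m\cdot\Im z\ge0$ select a root of (1).

### 4.1 Three counterexamples

Each example below satisfies (7). Appendix A.4 checks this and proves the claim in Example 3.

**Example 1 (Skewness changes the formula).** Take $\boldsymbol\mu=\mathbf 0$, $f(t)=t^3-3t$ and $\kappa_3\ne0$. Formula (6) gives $m\mathbf I_n$. Theorem 1 gives $\bar{\mathbf 1}^{\mathsf T}\mathbf Q\bar{\mathbf 1}\to(1/m+\kappa_3^2/c)^{-1}\ne m$. The cause is the mean $\mathbb Ef(\xi_p)=\kappa_3^2/\sqrt p$, which tends to zero but contributes a matrix of norm about $\kappa_3^2/c$.

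**Example 2 (Jumps and lattice noise).** Take Rademacher noise, odd $p$, $f=\operatorname{sign}$ and $\boldsymbol\mu=\mathbf e_1/4$. Then

$$|\mathbf x_i^{\mathsf T}\mathbf x_j-\mathbf z_i^{\mathsf T}\mathbf z_j|\le 9/16<1\le|\mathbf z_i^{\mathsf T}\mathbf z_j|,$$

so $\mathbf K$ is the same matrix as for $\boldsymbol\mu=\mathbf 0$. Formula (6) predicts different limits for $\bar{\mathbf v}^{\mathsf T}\mathbf Q\bar{\mathbf v}$ in these two cases.

**Example 3 (Square integrability is too weak).** Take Gaussian noise drawn independently for each $n$, $\boldsymbol\mu=\mathbf 0$ and $f(t)=\operatorname{sign}(t)|t|^{-1/3}$. Almost surely $\liminf_n|Q_{11}|=0$, whereas (6) predicts $Q_{11}\to m\ne0$.

So neither the growth condition nor the non-lattice condition can be deleted from Assumption 1. We do not claim that they are the weakest possible.

### 4.2 What holds without these conditions

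The trace half of the theorem needs no growth or regularity condition. Appendix A.4 derives this from Theorem 1.

**Corollary 1 (Traces).** *Assume (7) in place of Assumption 1. If $\boldsymbol\mu\ne\mathbf 0$, assume that its first limit also holds with the actual inner products $\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p$, $i\neq j$, in place of $\xi_p$. Then $\frac1n\operatorname{tr}\mathbf A_n(\mathbf Q-m\mathbf I_n)\to0$ almost surely for all deterministic $\mathbf A_n$ of bounded norm.*

In the setting of Example 2 there is still a deterministic equivalent, expressed through $T$ itself. See Remark 1 in Appendix A.3.

## 5 Concluding remarks

The terms of the deterministic equivalent can be read off the integral operator. The projection $\Pi$ accounts for the Marčenko–Pastur term in (1), the part of a row orthogonal to its range for the semicircle term, and four local vectors for $\mathbf H$. With skewed noise, even the sign function produces a non-informative rank-one term, because its coefficient $a_3$ is nonzero.

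Our argument stays off the real axis. It does not rule out further isolated eigenvalues, so statements about extreme eigenvalues still need a norm bound such as that of Fan and Montanari (2019).

## A Proofs and related discussions

Beyond textbook facts, we use two classical results.

**Efron–Stein inequality for moments** (compare Boucheron et al., 2005). Let $S$ be a function of independent $\mathbf x_1,\dots,\mathbf x_n$, and let $S_i$ be any function of all of them except $\mathbf x_i$. For $r\ge2$,

$$\|S-\mathbb ES\|_{L^r}\le C_r\Big\|\Big(\sum_i|S-S_i|^2\Big)^{1/2}\Big\|_{L^r}.\tag{8}$$

Indeed, with $\mathbb E_i=\mathbb E[\,\cdot\,|\mathbf x_1,\dots,\mathbf x_i]$, the martingale differences of $S$ are $d_i=(\mathbb E_i-\mathbb E_{i-1})(S-S_i)$. Burkholder (1973) gives $\|\sum d_i\|_{L^r}\le C_r\|(\sum|d_i|^2)^{1/2}\|_{L^r}$. Stein (1970) gives $\|(\sum|\mathbb E_iY_i|^2)^{1/2}\|_{L^r}\le C_r\|(\sum|Y_i|^2)^{1/2}\|_{L^r}$ for any filtration and any $Y_i$.

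**Berry–Esseen theorem in the plane** (Bentkus, 2005). Let $Y_\alpha\in\mathbb R^2$ be independent and centered, and let their sum have invertible covariance $\Sigma$. On every convex set, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $C\sum_\alpha\mathbb E\|\Sigma^{-1/2}Y_\alpha\|^3$.

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $Y,Y'$ be i.i.d. bounded random vectors in a real separable Hilbert space. For every Hilbert–Schmidt operator $B$, possibly complex, and every even $r$,*

$$\|\langle Y,BY\rangle\|_{L^r}\le\|B\|_{\rm HS}\,\|\langle Y,Y'\rangle\|_{L^{2r}}.$$

*Proof.* View $B$ as a 2-tensor. Then

$$\mathbb E|\langle Y,BY\rangle|^r=\big\langle\mathbb EY^{\otimes2r},(B\otimes\bar B)^{\otimes r/2}\big\rangle\le\|B\|_{\rm HS}^r\,\|\mathbb EY^{\otimes2r}\|,$$

and $\|\mathbb EY^{\otimes2r}\|^2=\mathbb E\langle Y,Y'\rangle^{2r}$. ∎

Let $\mathbf Q^{(i)}$ be the resolvent of $\mathbf K$ with row and column $i$ removed, padded with zeros. Both $\mathbf Q$ and $\mathbf Q^{(i)}$ have norm at most $1/\eta$. Block inversion gives

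$$\frac1{Q_{ii}}=-z-\mathbf k_{\mathbf x_i}^{\mathsf T}\mathbf Q^{(i)}\mathbf k_{\mathbf x_i},\qquad\frac{(\mathbf Q\mathbf u)_i}{Q_{ii}}=u_i-\mathbf k_{\mathbf x_i}^{\mathsf T}\mathbf Q^{(i)}\mathbf u,\qquad\mathbf Q-\mathbf Q^{(i)}=\frac{\mathbf Q\mathbf e_i\mathbf e_i^{\mathsf T}\mathbf Q}{Q_{ii}}.\tag{9}$$

Call a vector *tame* if its Euclidean norm is surely at most $n^{o(1)}$. All rows $\mathbf k_{\mathbf x}$ are tame, so $|1/Q_{ii}|\le n^{o(1)}$. A *fresh point* is a copy of some $\mathbf x_i$ that is independent of the data.

**Step 1: a fresh row is nearly orthogonal to any vector built from the data.** Let $\mathbf x,\mathbf x'$ be i.i.d. fresh points. Given these, $\mathbf k_{\mathbf x}^{\mathsf T}\mathbf k_{\mathbf x'}$ is a sum of $n$ independent terms bounded by $n^{-1+o(1)}$, and its mean is $\langle\mathbf k_{\mathbf x},\mathbf k_{\mathbf x'}\rangle$. By Hoeffding's inequality and (H1), it is $O_\prec(n^{-1/2})$. Apply Lemma 1 conditionally on the data, with $B=\mathbf w\mathbf w^{\mathsf T}$. This gives

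$$\mathbf k_{\mathbf x}^{\mathsf T}\mathbf w\prec n^{-1/4}\quad\text{for every tame function }\mathbf w\text{ of the data}.\tag{10}$$

If $\mathbf u$ is local, then $\mathbf Q^{(i)}\mathbf u$ does not depend on $\mathbf x_i$ and has zero $i$-th entry. So $\mathbf x_i$ can serve as the fresh point, and

$$\mathbf k_{\mathbf x_i}^{\mathsf T}\mathbf Q^{(i)}\mathbf u\prec n^{-1/4}\quad\text{for tame local }\mathbf u.\tag{11}$$

**Step 2: concentration.** Let $\mathbf u,\mathbf w$ be tame and local, with $\max_i|u_i|\le\theta$ surely. By (9),

$$\mathbf w^{\mathsf T}(\mathbf Q-\mathbf Q^{(i)})\mathbf u=(\mathbf Q\mathbf w)_i\,\big(u_i-\mathbf k_{\mathbf x_i}^{\mathsf T}\mathbf Q^{(i)}\mathbf u\big).$$

Since $\mathbf Q\mathbf w$ is tame, (8) and (11) give

$$\mathbf w^{\mathsf T}\mathbf Q\mathbf u-\mathbb E\,\mathbf w^{\mathsf T}\mathbf Q\mathbf u\prec\theta+n^{-1/4}.\tag{12}$$

**Step 3: the diagonal.** Fix $\varepsilon>0$. Let $\mathcal G$ be the set of points $\mathbf x$ with $\|\mathbf k_{\mathbf x}\|_{\mathcal H}^2\le\eta^2/2$ and $|z+1/m+\langle\mathbf k_{\mathbf x},R\mathbf k_{\mathbf x}\rangle|\le\varepsilon$. Define

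$$\delta=\sup_{\mathbf x\in\mathcal G}\big|z+1/m+\mathbb E\,\mathbf k_{\mathbf x}^{\mathsf T}\mathbf Q\mathbf k_{\mathbf x}\big|<\infty,\qquad\Delta_i=\frac1m-\frac1{Q_{ii}}.$$

Let $\mathbf x$ be a fresh copy of $\mathbf x_i$. By (9), $\Delta_i$ has the same law as

$$z+1/m+\mathbf k_{\mathbf x}^{\mathsf T}\mathbf Q\mathbf k_{\mathbf x}-(\mathbf k_{\mathbf x}^{\mathsf T}\mathbf Q\mathbf e_i)^2/Q_{ii}.$$

This variable is bounded by $n^{o(1)}$, and $\mathbf x\in\mathcal G$ w.o.p. Use (12) given $\mathbf x$ for the quadratic form, and (10) for the last term. We get

$$\max_i|\Delta_i|\le\delta+O_\prec(n^{-1/4}).\tag{13}$$

**Step 4: the mean.** For tame local $\mathbf u$, put $\mathbf q=\mathbf Q\mathbf u$ and $\bar q_i=\mathbb E[q_i|\mathbf x_i]$. Then $\bar{\mathbf q}$ is local, and $\langle\mathbf w,\bar{\mathbf q}\rangle=\mathbb E\,\mathbf w^{\mathsf T}\mathbf Q\mathbf u$ for every local $\mathbf w$. The second identity in (9) says

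$$q_i/m+\mathbf k_{\mathbf x_i}^{\mathsf T}\mathbf Q^{(i)}\mathbf u=u_i+\Delta_iq_i .$$

Take expectations given $\mathbf x_i=\mathbf x$. The second term becomes $\mathbb E\,\mathbf k_{\mathbf x}^{\mathsf T}\mathbf Q^{(i)}\mathbf u$, into which we substitute the third identity in (9). The result is

$$\big((T+1/m)\bar{\mathbf q}-\mathbf u\big)_i(\mathbf x)=\mathbb E[\Delta_iq_i\,|\,\mathbf x_i=\mathbf x]+\mathbb E\big[(\mathbf k_{\mathbf x}^{\mathsf T}\mathbf Q\mathbf e_i)\,q_i/Q_{ii}\big].$$

Apply Jensen's inequality and $\sum_i|q_i|^2\le\|\mathbf u\|^2/\eta^2$ to the two local vectors on the right. By (13), the first has $\mathcal H$-norm at most $\delta\|\mathbf u\|_{\mathcal H}/\eta+o(1)$. By (10), the second has $\mathcal H$-norm $o(1)$. Since $\|R\|\le1/\eta$,

$$\|\bar{\mathbf q}-R\mathbf u\|_{\mathcal H}\le\delta\,\|\mathbf u\|_{\mathcal H}/\eta^2+o(1).\tag{14}$$

Now take $\mathbf u=\mathbf k_{\mathbf x}$ with $\mathbf x\in\mathcal G$, and pair with $\mathbf k_{\mathbf x}$. The errors are uniform in $\mathbf x$, so

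$$\delta\le\varepsilon+\delta/2+o(1).$$

Hence $\delta\le2\varepsilon+o(1)$. As $\varepsilon$ is arbitrary and $Q_{ii}-m=mQ_{ii}\Delta_i$, (13) and (14) yield

$$\max_i|Q_{ii}-m|=o(1)\ \text{w.o.p.},\qquad\mathbb E\,\mathbf a^{\mathsf T}\mathbf Q\mathbf b=\langle\mathbf a,R\mathbf b\rangle+o(1).\tag{15}$$

**Step 5: test vectors with large entries.** Let $\mathbf a',\mathbf b'$ keep the entries of $\mathbf a,\mathbf b$ of modulus above $n^{-1/8}$. By (12) and the symmetry of $\mathbf Q$, the difference $\mathbf a^{\mathsf T}\mathbf Q\mathbf b-\mathbf a'^{\mathsf T}\mathbf Q\mathbf b'$ is within $O_\prec(n^{-1/8})$ of its mean. Since $\|\mathbf a'\|_1\le n^{1/8}$, (9), (11) and (15) give

$$\mathbf a'^{\mathsf T}\mathbf Q\mathbf b'=\sum_ia_i'b_i'Q_{ii}+O_\prec(n^{-1/8})=m\,\mathbf a'^{\mathsf T}\mathbf b'+o(1)\quad\text{w.o.p.}$$

This variable is bounded, so it too is within $o(1)$ of its mean w.o.p. With (15), the proposition follows. ∎

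### A.2 Proof of Proposition 2

Let $\mathbf x=v\boldsymbol\mu+\mathbf z$ and $\mathbf y=\tilde v\boldsymbol\mu+\tilde{\mathbf z}$ be independent data points, and $\xi=\mathbf x^{\mathsf T}\mathbf y/\sqrt p$. Write $[g]$ for the integral operator from $L^2(\tilde{\mathbf z})$ to $L^2(\mathbf z)$ with kernel $g(\xi)$. Then $\|[g]\|\le\|[g]\|_{\rm HS}=\|g(\xi)\|_{L^2}$. The operator $T$ is an $n\times n$ array of blocks $[F]/\sqrt p$.

Exponentials factor over the coordinates. With $s=t/\sqrt p$,

$$[e^{it\,\cdot}]=U\,M_s^{\otimes p}\,\tilde U.\tag{16}$$

Here $M_s$ is the contraction of $L^2(\zeta)$ with kernel $e^{is\zeta\tilde\zeta}$. The unitaries $U$ and $\tilde U$ multiply by $e^{is\tilde v\boldsymbol\mu^{\mathsf T}\mathbf x}$ and $e^{isv\boldsymbol\mu^{\mathsf T}\tilde{\mathbf z}}$. For an independent copy $\zeta'$ of $\zeta$,

$$\|M_s\|^4\le\|M_sM_s^*\|_{\rm HS}^2=\mathbb E\,|\phi(s(\zeta-\zeta'))|^2=:\Phi(s).$$

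The function $\Phi$ is continuous, and $\Phi(s)=1-2s^2+o(s^2)\le e^{-s^2}$ near $0$. If $\zeta$ is non-lattice, then $\Phi(s)<1$ for all $s\ne0$. For $g(x)=\int\hat g(t)e^{itx}dt$ with $\hat g$ integrable, (16) gives

$$\|[g]\|\le\int|\hat g(t)|\,\Phi(t/\sqrt p)^{p/4}\,dt.\tag{17}$$

Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $F_\lambda$ by $\hat F_\lambda(t)=\hat F(t)\chi(t/\lambda)$. Equivalently, $F_\lambda(x)=\int\varrho(u)F(x-u/\lambda)\,du$ for an even Schwartz function $\varrho$ of integral one. Put $G=F_{\log p}$, and note that $\sup|\hat F|\le p^{o(1)}$.

We first discard the frequencies above $\log p$, and then expand the remaining ones.

**Lemma 2 (High frequencies).** *If $f$ is admissible, then $\|[F-G]\|=o(p^{-1/2})$. In case (a), this norm is $O(p^{-D})$.*

*Proof in case (a).* Suppose first that $\zeta$ has a bounded density. Then $\Phi$ vanishes at infinity, by the Riemann–Lebesgue lemma. Minkowski's inequality gives $\|\Phi\|_{L^2(\mathbb R)}\le\|\phi\|_{L^2(\mathbb R)}\,\mathbb E|\zeta-\zeta'|^{-1/2}<\infty$. Hence, for each fixed $\gamma>0$,

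$$\int_{|t|\ge\log p}\Phi(t/\sqrt p)^{\gamma p}\,dt=O(p^{-D}).$$

By (17), $\|[F_\lambda-G]\|=O(p^{-D})$ uniformly in $\lambda\ge\log p$. Let $\lambda\to\infty$ with $p$ fixed. Then $F_\lambda\to F$ boundedly and almost everywhere. Since $\xi$ has a density, $[F_\lambda]\to[F]$. This argument does not depend on the values of the mean and variance of $\zeta$.

In general, choose a set $I$ of positive probability on which the law of $\zeta$ has a bounded density. Condition on which entries of $\mathbf z$ and $\tilde{\mathbf z}$ lie in $I$. By Cauchy–Schwarz, $\|[F-G]\|^2$ is at most the expected squared norm of the operator with the same kernel between the conditional laws. These laws are still product measures.

Except with exponentially small probability, a fixed positive fraction of the coordinates $\alpha$ have both $z_\alpha$ and $\tilde z_\alpha$ in $I$. Apply the preceding argument to those tensor factors, and bound the others by $1$. On the exceptional event, bound the norm by $\sup|F-G|\le p^{o(1)}$.

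*Proof in case (b).* Choose $A>0$ with $\Phi<1$ on $(0,2A]$. A small $A$ always works, and every $A$ works if $\zeta$ is non-lattice. Put $\lambda=A\sqrt p$. For large $p$, the integral of $\Phi(t/\sqrt p)^{p/4}$ is $O(p^{-D})$ over $\log p\le|t|\le2\lambda$, and at most $4$ over $|t|\le2\lambda$. So $\|[F_\lambda-G]\|=O(p^{-D})$ by (17).

It remains to bound $[F-F_\lambda]$. The region $|\xi|>L-1$ contributes $O(1/p)$ in Hilbert–Schmidt norm. For $|x|\le L-1$, restrict the convolution to $|u|\le\lambda$, at a cost $O(1/p)$. Write $f(x)-f(x-u/\lambda)$ as the integral of $f'$ plus the jumps crossed. A discontinuity $t_j$ contributes only if $|u|\ge\lambda|x-t_j|$. Therefore

$$|F-F_\lambda|(x)\le\frac{|e_p(x)|}\lambda+C\sum_jW(\lambda(x-t_j))+O(1/p),\tag{18}$$

where $C$ does not depend on $A$, and

$$e_p(x)=\int_{|u|\le\lambda}\varrho(u)\int_0^uf'(x-w/\lambda)\,dw\,du,\qquad W=\frac1{1+u^2}*\frac{\sin^2u}{u^2}.$$

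Here we used that $W(u)$ is at least a constant times $(1+u^2)^{-1}$.

The functions $e_p$ are dominated by one moderate function. Off a finite set they tend locally uniformly to $f'(x)\int u\varrho(u)\,du=0$. By the central limit theorem and (3), $e_p(\xi)1_{|\xi|\le L}$ tends to zero in probability and is bounded in $L^4$. So it tends to zero in $L^2$.

Next, $\hat W$ is bounded and supported in $[-2,2]$. Thus (17) gives $\|[W(\lambda(\cdot-t_j))]\|\le4\sup|\hat W|/\lambda$. If one kernel is dominated in modulus by a nonnegative kernel, the same inequality holds for their operator norms. Hence $\limsup\sqrt p\,\|[F-F_\lambda]\|$ is zero if $f$ is continuous. Otherwise it is at most $C/A$, and we let $A\to\infty$. ∎

**Lemma 3 (Low frequencies).** *Uniformly in $|t|\le2\log p$, the operator $[e^{it\,\cdot}]$ is within $O(p^{-2/3})$ in norm of the operator with kernel*

$$e^{-t^2/2}\Big(1+\frac1{\sqrt p}\Big\{it\,\mathbf x^{\mathsf T}\mathbf y+\frac{(it)^2}2\big(\psi(\mathbf z)+\psi(\tilde{\mathbf z})\big)+\frac{(it)^3}6\kappa_3^2\Big\}\Big).\tag{19}$$

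*Proof.* First let $\boldsymbol\mu=\mathbf 0$, and write $M=M_s$. Split $L^2(\zeta)$ into constants (index 0) and centered functions (index 1). Taylor's formula gives the blocks of $M$, with errors in Hilbert–Schmidt norm:

$$M_{00}=1-\tfrac{s^2}2+\tfrac{(is)^3}6\kappa_3^2+O(s^4),\qquad M_{10}=M_{01}^{\mathsf T}=-\tfrac{s^2}2(\zeta^2-1)+O(|s|^3),\qquad M_{11}=is\,\zeta\tilde\zeta+O(s^2).$$

Let $J$ fix constants and multiply centered functions by $p^{1/3}$. Since $|M_{00}|\le1$, for large $p$ we have

$$\|JMu\|^2\le(1+\tfrac1p)|u_0|^2+Cps^4\|u_1\|^2+Cp^{2/3}\big(s^4|u_0|^2+s^2\|u_1\|^2\big)\le(1+\tfrac2p)\|u\|^2.$$

Thus $\|J^{\otimes p}M^{\otimes p}\|\le e$. Let $P$ be the orthogonal projection onto sums of functions of one coordinate. It commutes with $J^{\otimes p}$, and $J^{\otimes p}\ge p^{2/3}$ on the range of $1-P$. So $\|(1-P)M^{\otimes p}\|\le e\,p^{-2/3}$. The same holds for $M^*=M_{-s}$. We may therefore replace $M^{\otimes p}$ with $PM^{\otimes p}P$.

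The range of $P$ is the orthogonal sum of the constants and of the centered functions of $z_\alpha$, for $\alpha\le p$. We read off the blocks of $PM^{\otimes p}P$, with a total error $p^{-1+o(1)}$ in norm.

- The constant block is $M_{00}^p$. It gives $e^{-t^2/2}\big(1+(it)^3\kappa_3^2/(6\sqrt p)\big)$.
- The blocks $(\alpha,0)$ equal $M_{00}^{p-1}M_{10}$. With their transposes they give the $\psi$ terms. Their Taylor remainders are orthogonal and total $O(\sqrt p\,|s|^3)$.
- The diagonal blocks $(\alpha,\alpha)$ equal $M_{00}^{p-1}M_{11}$. They give $e^{-t^2/2}\,is\,\mathbf z^{\mathsf T}\tilde{\mathbf z}$.
- The blocks $(\alpha,\beta)$ with $\alpha\ne\beta$ equal $M_{00}^{p-2}M_{10}M_{01}$. Together they have norm $O(ps^4)$.

This proves (19) for $\boldsymbol\mu=\mathbf 0$. For general $\boldsymbol\mu$, insert the unitaries of (16). They preserve the norm of the error. They turn the kernel $1$ into

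$$e^{is(\mathbf x^{\mathsf T}\mathbf y-\mathbf z^{\mathsf T}\tilde{\mathbf z})}=1+is(\mathbf x^{\mathsf T}\mathbf y-\mathbf z^{\mathsf T}\tilde{\mathbf z})+O_{L^2}(s^2),$$

which supplies the missing part of $\mathbf x^{\mathsf T}\mathbf y$.

Finally, consider the operator in braces for $\boldsymbol\mu=\mathbf 0$. It and its transpose map $L^2$ to $L^4$ with norm $p^{o(1)}$, because $\|\boldsymbol\theta^{\mathsf T}\mathbf z\|_{L^4}\le C\|\boldsymbol\theta\|$ and $\|\psi\|_{L^4}\le C$. The multipliers $U,\tilde U$ are $1+O(|s|)$ in $L^4$. By Hölder's inequality they change this operator by $p^{-1/2+o(1)}$, and hence change (19) by $p^{-1+o(1)}$. ∎

To conclude, integrate (19) against $\hat G$, whose $L^1$ norm is at most $p^{o(1)}$. For $l\le3$, Parseval's identity gives

$$\int\hat G(t)(it)^le^{-t^2/2}dt=\sqrt{l!}\;\mathbb E[F(N)h_l(N)]+O(p^{-D})=\sqrt{l!}\,a_l+O(1/p).\tag{20}$$

By Lemma 2 and $a_0=0$, the operator $\sqrt p\,[F]$ is within $o(1)$ in norm of the bounded operator with kernel

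$$a_1\mathbf x^{\mathsf T}\mathbf y+\frac{a_2}{\sqrt2}\big(\psi(\mathbf z)+\psi(\tilde{\mathbf z})\big)+\frac{\kappa_3^2a_3}{\sqrt6}.$$

For $(v,\tilde v)=(v_i,v_j)$, this kernel divided by $cn$ is block $(i,j)$ of $T_0$. Every block of $T-T_0$ thus has norm $o(1/n)$, which proves Proposition 2. ∎

### A.3 Proof of Theorem 1 and related discussions

To check (H1) and (H2) we need three averages over one data point. Keep the notation of A.2. Let $\mathbf x'$ be an independent copy of $\mathbf x$, put $\xi'=\mathbf x'^{\mathsf T}\mathbf y/\sqrt p$, and let $\mathbb E_{\mathbf y}$ integrate over $\mathbf y$ only.

**Lemma 4.** *If $f$ is admissible, then*

$$\mathbb E_{\mathbf y}F(\xi)=a_0+O_\prec(p^{-1/2}),\qquad\mathbb E_{\mathbf y}F(\xi)F(\xi')=a_0^2+O_\prec(p^{-1/2}),\tag{21}$$

$$\big\|\mathbb E_{\mathbf y}[F(\xi)\tilde{\mathbf z}]-a_1\mathbf x/\sqrt p\big\|=o(1)\quad\text{w.o.p.}\tag{22}$$

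*Proof.* Given $\mathbf x$ and $\mathbf x'$, the pair $(\xi,\xi')$ is a sum of $p$ independent vectors. Its mean, the distance of its covariance from $\mathbf I_2$, and the sum of the centered third absolute moments are all $O_\prec(p^{-1/2})$. By Berry–Esseen, the probabilities of all quadrants and half-planes are within $O_\prec(p^{-1/2})$ of their standard Gaussian values.

A function of bounded variation that vanishes at $-\infty$ is a signed mixture of indicators of open and closed half-lines, with mass at most its total variation. In case (b), $F$ has total variation at most $p^{o(1)}$, and (21) follows.

In case (a), the same reasoning and (20) prove (21) with $G$ in place of $F$. The two left sides of (21) are $[F]1$ and the kernel of $[F][F]^*$. By Lemma 2, exchanging $G$ and $F$ changes them by $O(p^{-D})$ in $L^2$. The changes are bounded by $p^{o(1)}$, so they are negligible in every $L^r$.

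For (22), take $g\in C_c^\infty$ close to $f$ in the Gaussian $L^2$ norm. Taylor's formula in the coordinate $\tilde z_\alpha$ gives

$$\mathbb E_{\mathbf y}[g(\xi)\tilde z_\alpha]=\frac{x_\alpha}{\sqrt p}\,\mathbb E_{\mathbf y}g'(\xi)+O(x_\alpha^2/p).$$

The remainders form a vector of norm $O_\prec(p^{-1/2})$. By (21), $\mathbb E_{\mathbf y}g'(\xi)$ tends w.o.p. to $\mathbb Eg'(N)=\mathbb E[Ng(N)]$, which is close to $a_1$. Bessel's inequality and (21) for the admissible function $(f-g)^2$ give

$$\|\mathbb E_{\mathbf y}[(F-g)(\xi)\tilde{\mathbf z}]\|^2\le\mathbb E_{\mathbf y}(F-g)^2(\xi)=\mathbb E(f-g)^2(N)+O_\prec(p^{-1/2}).$$

Since $g$ can be taken arbitrarily close to $f$, (22) follows. ∎

**The hypotheses of Proposition 1.** Let $\eta^2>2\nu/c$. The second estimate in (21) gives (H1), since $a_0=0$. The first estimate applied to $f^2$, together with (22), gives w.o.p.

$$\|\mathbf k_{\mathbf x}\|_{\mathcal H}^2=\frac\nu c+o(1),\qquad\|\Pi\mathbf k_{\mathbf x}\|_{\mathcal H}^2=\frac1n\big\|\mathbb E[\mathbf Z\mathbf k_{\mathbf x}\,|\,\mathbf x]\big\|^2=\frac{a_1^2}c+o(1).$$

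By Proposition 2, $T=\frac{a_1}c\Pi+B+o(1)$ in norm, with $B$ self-adjoint and $\|B\|_{\rm HS}=O(1)$. The resolvent identity and (2) then give

$$R=m(1-\Pi)+\tilde m\,\Pi+B'+o(1),\qquad\tilde m=\frac{cm}{c+a_1m},\qquad\|B'\|_{\rm HS}\le\frac{\|B\|_{\rm HS}}{\eta^2}.$$

By Lemma 1 and (H1), $\langle\mathbf k_{\mathbf x},B'\mathbf k_{\mathbf x}\rangle\prec n^{-1/2}\|B\|_{\rm HS}$. Hence, by (1),

$$\langle\mathbf k_{\mathbf x},R\mathbf k_{\mathbf x}\rangle=\frac{\nu-a_1^2}c\,m+\frac{a_1^2}c\,\tilde m+o(1)=-z-\frac1m+o(1)\quad\text{w.o.p.}$$

This proves (H2).

**Convergence.** Define $\bar{\mathbf Q}$ by $\mathbf a^{\mathsf T}\bar{\mathbf Q}\mathbf b=\langle\mathbf a,(T_0+1/m)^{-1}\mathbf b\rangle$. Propositions 1 and 2 give $\mathbf a^{\mathsf T}(\mathbf Q-\bar{\mathbf Q})\mathbf b=o(1)$ w.o.p., uniformly over unit vectors. By the singular value decomposition, $\frac1n\operatorname{tr}\mathbf A_n(\mathbf Q-\bar{\mathbf Q})$ is an average of $n$ such forms with bounded weights. A union bound and Borel–Cantelli give $\mathbf Q\leftrightarrow\bar{\mathbf Q}$ when $\eta^2>2\nu/c$.

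Both $\mathbf Q(z)$ and $\bar{\mathbf Q}(z)$ are analytic in the upper half-plane, with norm at most $1/\Im z$. Almost surely, convergence holds at all rational points with $\eta^2>2\nu/c$. Vitali's theorem extends it to the whole half-plane.

**The formula.** Split $\mathcal H$ into deterministic and centered vectors. The vectors $\bar{\mathbf v},\bar{\mathbf 1}$ are deterministic, while $\mathbf g$, $\mathbf h$ and the range of $\Pi$ are centered. The centered block of $T_0+1/m$ has inverse $\Gamma=m+(\tilde m-m)\Pi$. Its Schur complement is $m^{-1}\mathbf I_n+\mathbf V\mathbf H\mathbf V^{\mathsf T}$, where

$$\mathbf H=\frac1c\begin{bmatrix}a_1\|\boldsymbol\mu\|^2&0\\0&\kappa_3^2a_3/\sqrt6\end{bmatrix}-\frac1{c^2}\begin{bmatrix}a_1^2\langle\mathbf g,\Gamma\mathbf g\rangle&\frac{a_1a_2}{\sqrt2}\langle\mathbf g,\Gamma\mathbf h\rangle\\ \frac{a_1a_2}{\sqrt2}\langle\mathbf g,\Gamma\mathbf h\rangle&\frac{a_2^2}2\langle\mathbf h,\Gamma\mathbf h\rangle\end{bmatrix}.$$

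We have $\Pi\mathbf g=\mathbf g$, $\Pi\mathbf h=\kappa_3\mathbf Z^{\mathsf T}\mathbf 1_p/\sqrt{np}$ and $\|\mathbf h\|_{\mathcal H}^2=\kappa-1$. Therefore

$$\langle\mathbf g,\Gamma\mathbf g\rangle=\tilde m\|\boldsymbol\mu\|^2,\qquad\langle\mathbf g,\Gamma\mathbf h\rangle=\tilde m\kappa_3\frac{\boldsymbol\mu^{\mathsf T}\mathbf 1_p}{\sqrt p},\qquad\langle\mathbf h,\Gamma\mathbf h\rangle=(\kappa-1)m+\kappa_3^2(\tilde m-m).$$

Substitution gives (5).

When the $\kappa_3$ terms vanish, $\mathbf H$ is diagonal. The Sherman–Morrison formula gives $(m^{-1}\mathbf I_n+H_{22}\bar{\mathbf 1}\bar{\mathbf 1}^{\mathsf T})^{-1}=m\mathbf I_n+\Omega\bar{\mathbf 1}\bar{\mathbf 1}^{\mathsf T}$. This inverse exists because it is (5) for $\boldsymbol\mu=\mathbf 0$. A second application gives

$$\bar{\mathbf Q}=m\mathbf I_n+\Omega\bar{\mathbf 1}\bar{\mathbf 1}^{\mathsf T}-\frac{H_{11}}{1+H_{11}(m+\Omega\tau^2)}\,(m\bar{\mathbf v}+\Omega\tau\bar{\mathbf 1})(m\bar{\mathbf v}+\Omega\tau\bar{\mathbf 1})^{\mathsf T}.$$

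The fraction equals $\Theta$, so this is (6). ∎

**Remark 1 (Jumps with lattice noise).** Drop the non-lattice condition from (b). Then $\mathbf Q$ is still equivalent to the matrix with entries $\langle\mathbf e_i,(T+1/m)^{-1}\mathbf e_j\rangle$. Indeed, Lemmas 3 and 4 do not use that condition. In Lemma 2 take $A$ small. Since $W$ is bounded and $\mathbb EW(\lambda(\xi-t_j))\le\|[W(\lambda(\cdot-t_j))]\|=O(1/\lambda)$, the bound (18) gives $\|[F-F_\lambda]\|_{\rm HS}=O(p^{-1/4})$. So $T=\frac{a_1}c\Pi+B+o(1)$ with $\|B\|_{\rm HS}=O(n^{1/4})$. This is enough for (H2), and the convergence argument applies with $T$ in place of $T_0$.

### A.4 Proofs for Section 4

**Proof of Corollary 1.** By (9) and $\Im Q_{ii}=\eta\|\mathbf Q\mathbf e_i\|^2$, we have $|\operatorname{tr}\mathbf A_n(\mathbf Q-\mathbf Q^{(i)})|\le\|\mathbf A_n\|/\eta$ for any $f$. By (8), $\frac1n\operatorname{tr}\mathbf A_n\mathbf Q$ is within $O_\prec(n^{-1/2})$ of its mean. So it suffices to treat the mean.

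The moments of $\xi_p$ tend to those of $N$, so $P_{l,p}\to h_l$ coefficientwise. Every subsequence has a further subsequence along which each $a_{l,p}$ tends to a limit $a_l$. Put $g_d=\sum_{1\le l\le d}a_lh_l$, and let $\mathbf K_d,\mathbf Q_d$ be the corresponding matrices. Then

$$\tfrac1n\,\mathbb E|\operatorname{tr}\mathbf A_n(\mathbf Q-\mathbf Q_d)|\le\|\mathbf A_n\|\,\eta^{-2}\big(\tfrac1n\mathbb E\|\mathbf K-\mathbf K_d\|_{\rm HS}^2\big)^{1/2}.$$

By hypothesis, the right side vanishes as $n\to\infty$ and then $d\to\infty$. Theorem 1 applies to the polynomial $g_d$, and the rank-two correction in (5) does not affect normalized traces. Finally $\sum_{1\le l\le d}a_l^2\to\nu$ by (7), and $m$ is continuous in $\nu$. ∎

**The examples satisfy (7).** In each example, $\mathbb E[f^j(\xi_p)\xi_p^l]\to\mathbb E[f^j(N)N^l]$ for $j\le2$ and all $l$. In Examples 1 and 2 this follows from the central limit theorem and bounded moments. In Example 3, $\xi_p$ has the law of $N\|\mathbf z_1\|/\sqrt p$, whose density converges pointwise and is at most $Ce^{-|t|}$ for large $p$. Polynomials are dense in the Gaussian $L^2$ space, and $f_{d,p}$ is the best approximation of degree $d$. This gives (7).

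**The claim in Example 3.** For $j\ne1$ put $r_j^2=\sum_{l\ne1}K_{jl}^2$. Row $j$ of $(\mathbf K-z)\mathbf Q\mathbf e_1=\mathbf e_1$ gives $|K_{j1}Q_{11}|\le(|z|+r_j)/\eta$. For a large constant $C$, define

$$E_j=\{|\mathbf x_1^{\mathsf T}\mathbf x_j|/\sqrt p\le n^{-2},\ r_j\le C\}.$$

On $E_j$ we have $|K_{j1}|\ge n^{2/3}/\sqrt p$ almost surely, so $|Q_{11}|=O(n^{-1/6})$.

Given $\mathbf x_j$ with $p/2\le\|\mathbf x_j\|^2\le2p$, the two conditions in $E_j$ are independent. The first has probability of order $n^{-2}$. The second has probability at least $1/2$, by Markov's inequality. Conditioning on $\mathbf x_1$ gives $\mathbb P(E_j\cap E_l)=O(n^{-4})$ for $j\ne l$. By Bonferroni's inequality, $\mathbb P(\bigcup_jE_j)$ is at least a constant times $1/n$. The data are independent across $n$, so the second Borel–Cantelli lemma shows that almost surely this event occurs infinitely often. ∎
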